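\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}

\title{Non-stationary Online Regression with a Black-Box Subroutine:\\ When Is Restarting Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj, Gaillard and Saad track a drifting regression function by restarting a stationary subroutine. We ask whether a meta-algorithm can make better use of the same subroutine if it may relabel, reorder and replay the data. Suppose that the subroutine has regret $O(1+(\ell\|f\|^2)^\gamma)$ over $\ell$ rounds, and that the target has total variation $C\in[1,n]$ over $n$ rounds. Restarting gives cumulative error $\tilde O(n^\alpha C^{1-\alpha})$ with $\alpha=\frac{1+\gamma}{3-\gamma}$. For arbitrary inputs, we prove that the best exponent attainable with polynomially many calls is $\min\{\frac{1+\gamma}{3-\gamma},\frac12\}$. Thus restarting is optimal exactly when $\gamma\le1/3$. For subroutines with regret $O(d\log\ell)$, it is again optimal, with error $d^{2/3}n^{1/3}C^{2/3}$ up to logarithms. For i.i.d.\ inputs, the best exponent drops to $\max\{\gamma,\frac13\}$. We attain it with $O(\log^2 n)$ calls per round on average, by refitting residuals on shrinking windows.
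\end{abstract}

\section{Introduction}

We study online regression with a drifting target. Let $\cF$ be a normed space of functions on a set $\cX$ such that $|f(x)|\le\|f\|$. The main example is a reproducing kernel Hilbert space (RKHS) with $\mathcal K(x,x)\le1$. In round $t\in[n]$, the learner is shown $x_t\in\cX$ and outputs $\hat y_t$. It then sees a label $y_t\in[-1,1]$ whose mean, given $x_t$ and the past, is $g_t(x_t)$. Its cumulative error is
\[
R_n=\sum_{t=1}^n\E\big[(\hat y_t-g_t(x_t))^2\big].
\]
The targets $g_t\in\cF$ are unknown and fixed in advance. For some $C\in[1,n]$, they satisfy
\begin{equation}\label{eq:tv}
\max_t\|g_t\|\le1,\qquad \sum_{t=2}^n\|g_t-g_{t-1}\|\le C .
\end{equation}

Raj, Gaillard and Saad \cite{rgs} treat this problem in two layers. A subroutine, such as Kernel-AWV, solves the stationary problem. A meta-algorithm, IFLH \cite{iflh}, starts copies of it at different times and averages their predictions. For kernels with capacity exponent $\beta\in(0,1)$, this gives
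\begin{equation}\label{eq:rgs}
R_n=\tilde O\Big(n^{\frac{2\beta+1}{2\beta+3}}C^{\frac{2}{2\beta+3}}\Big).
\end{equation}
The upper layer needs no knowledge of $\cF$, and its analysis uses only the regret bound of the lower layer. Many other procedures share these properties. They could feed the subroutine residuals, boost it, or replay an edited history. We ask: \emph{what is the best error that any meta-algorithm can extract from a stationary subroutine, and when does restarting attain it?}

\paragraph{Related Works}
Aggregation of restarted learners for curved losses goes back to Follow the Leading History (FLH) \cite{flh}. The rate $n^{1/3}C^{2/3}$ was established for noisy scalar sequences in \cite{bw19} and for exp-concave losses in \cite{bw21}. Its dependence on the dimension has since been studied in \cite{zzs,wyy,wzz,li}. In particular, the reductions of \cite{wyy,wzz} give $\tilde O(d+d^{2/3}n^{1/3}C^{2/3})$. Dynamic regret for kernel regression is treated in \cite{bhw,rk}, and weighted risk minimization under drift in \cite{bn}. Gradient methods give $O(\sqrt{nC})$ in a Hilbert space \cite{ader}. The reduction to static regret in \cite{jroc} requires a learner on a new space of functions of time, whereas we are given only a learner for $\cF$.

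The closest negative result is due to Wang, Zhao and Zhou \cite{wzz}. They show that decisions with optimal interval regret can have suboptimal dynamic regret, and they remove the obstruction with a wrapper that changes the domain and the losses. Our lower bounds concern a different interface, in which a regression subroutine receives examples and returns predictions. They hold against every wrapper that uses this interface a bounded number of times.

We borrow several ideas. Oracles that reveal as little as possible are classical in optimization \cite{ny}, and Hazan and Koren \cite{hk} prove oracle lower bounds for online learning. Fitting the residual of an earlier predictor is the offset method of transfer learning \cite{ko,du}. Learning small corrections at many scales is the principle of chaining, made algorithmic in \cite{gg}. Regret bounds are applied to shuffled samples in \cite{shamir}.

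\paragraph{Contributions}
Put $\gamma=\beta/(1+\beta)\in(0,1/2)$, so that the subroutine has regret of order $\ell^\gamma$ over $\ell$ rounds. We determine the best exponent $\alpha$ in $R_n=\tilde O(n^\alpha C^{1-\alpha})$ for meta-algorithms that make polynomially many calls.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Exponent & Reference\\
\midrule
Restarting, as in \eqref{eq:rgs} & $\alpha_{\rm rst}=\frac{1+\gamma}{3-\gamma}=\frac{2\beta+1}{2\beta+3}$ & \cite{rgs}, Prop.~\ref{prop:iidlow}(ii)\\[3pt]
Best for arbitrary inputs & $\alpha_{\rm adv}=\min\{\alpha_{\rm rst},1/2\}$ & Thm.~\ref{thm:adv}, Props.~\ref{prop:restart} and \ref{prop:add}\\[3pt]
Best for i.i.d.\ inputs & $\alpha_{\rm iid}=\max\{\gamma,1/3\}$ & Thm.~\ref{thm:iid}, Prop.~\ref{prop:iidlow}(i)\\
\bottomrule
\end{tabular}
\end{center}
For $\beta\le1/2$, the rate \eqref{eq:rgs} is therefore the limit of the whole two-layer approach, in both $n$ and $C$. Theorem~\ref{thm:lin} gives the same conclusion for the factor $d^{2/3}$ in linear regression. The barrier of Theorem~\ref{thm:adv} depends on the inputs changing along with the target, since $\alpha_{\rm iid}<\alpha_{\rm adv}$ for every $\gamma$. At $\beta=1/2$, the two exponents are $1/3$ and $1/2$.

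\section{Warm-up: Two Ways of Using a Subroutine}

We first define the model. We then give two upper bounds for arbitrary inputs, both adapted from known arguments. Throughout, $\clip$ is the projection onto $[-1,1]$, and $\lesssim$ hides constants that depend only on $\gamma$.

\subsection{Subroutines and Meta-Algorithms}

A \emph{subroutine} $\cA$ is a deterministic forecaster. A \emph{query} to it consists of a horizon $\ell$, a list $(x'_1,u_1),\dots,(x'_{i-1},u_{i-1})$ in $\cX\times[-1,1]$ with $i\le\ell$, and an input $x_i'$. The answer is a prediction $a_i\in[-1,1]$. The regret on a list is
\[
\Reg(f)=\sum_i\big[(a_i-u_i)^2-(f(x'_i)-u_i)^2\big].
\]
We call $\cA$ a \emph{$\gamma$-subroutine} with constant $A\ge1$ if, for every $\ell$, every list of length at most $\ell$ and every $f\in\cF$,
\begin{equation}\label{eq:S}
\Reg(f)\le A\big(1+(\ell\|f\|^2)^\gamma\big).
\end{equation}
We also consider the guarantee of the Azoury--Warmuth--Vovk (AWV) forecaster in dimension $d$:
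\begin{equation}\label{eq:P}
\Reg(f)\le\|f\|^2+d\log(1+\ell).
\end{equation}

A \emph{meta-algorithm with budget $Q$} is a learner that makes at most $Q$ queries in total, each with horizon at most $Q$. It sees the data and knows $\cX$, $n$, $C$ and the form and parameters of the guarantee. It may randomize, and its computation is unrestricted. It is not told $\cF$. The queries are arbitrary and adaptive, so the model covers restarting, cloning, rewinding, repeating examples and inventing labels.

The next two lemmas are proved in Appendix~\ref{app:sub}. For a Gram matrix $K$, write $d_{\rm eff}(\lambda)=\operatorname{Tr}(K(K+\lambda I)^{-1})$.

\begin{lemma}\label{lem:awv}
Suppose that $\mathcal K(x,x)\le1$ and that the capacity condition $d_{\rm eff}(\lambda)\le2(\ell/\lambda)^\beta$ holds for all $\lambda>0$, all $\ell$ and all lists of $\ell$ inputs. Then Kernel-AWV, aggregated over a geometric grid of regularization parameters, is a $\gamma$-subroutine with $A\lesssim1$.
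\end{lemma}

For $\delta\in(0,1/2]$, let $\cA^\delta$ be the exponentially weighted average, with learning rate $1/8$, of $\cA$ and the constant prediction $0$. Their prior weights are $\delta$ and $1-\delta$.

\begin{lemma}\label{lem:shrink}
Let $\varphi(w)=\min\{w^{1/2},w^\gamma\}$. If $\cA$ satisfies \eqref{eq:S}, then $\cA^\delta$ satisfies
\[
\Reg(f)\le16\delta+\big(3A+8\log(1/\delta)\big)\,\varphi(\ell\|f\|^2).
\]
\end{lemma}

\subsection{Restarting}

We recall the argument of \cite{rgs} in this model. Since the noise is conditionally centered, any fixed sequence $\tilde g_1,\dots,\tilde g_n$ satisfies
\begin{equation}\label{eq:bv}
R_n=\sum_t\E\big[(\hat y_t-y_t)^2-(\tilde g_t(x_t)-y_t)^2\big]+\sum_t\E\big[(\tilde g_t(x_t)-g_t(x_t))^2\big].
\end{equation}

\begin{proposition}[after \cite{rgs}]\label{prop:restart}
FLH has budget $n^2$. With a $\gamma$-subroutine, it attains $R_n\lesssim(A+\log 2n)\,n^{\alpha_{\rm rst}}C^{1-\alpha_{\rm rst}}$. Under \eqref{eq:P} with $1\le d\le n/C$, it attains $R_n\lesssim d^{2/3}n^{1/3}C^{2/3}\log 2n$.
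\end{proposition}

\begin{proof}
Start one copy with horizon $L$ in each round, and let expired copies predict $0$. On any interval, the loss of FLH exceeds that of the copy started at its left end by $O(\log 2n)$ \cite{flh}. Given $\eps\le1$, cut $[n]$ greedily into at most $n/L+C/\eps+1$ intervals of length at most $L$ and internal variation at most $\eps$. Apply \eqref{eq:bv} with $\tilde g_t$ equal to the first target of the current interval.

Under \eqref{eq:S}, take $\eps=(C/n)^{(1-\gamma)/(3-\gamma)}$ and $L=\lceil\eps n/C\rceil$. This gives $R_n\lesssim(C/\eps)(AL^\gamma+\log2n)+n\eps^2$. Under \eqref{eq:P}, take $\eps=(dC/n)^{1/3}$ and $L=n$. This gives $R_n\lesssim(C/\eps)\,d\log 2n+n\eps^2$.
\end{proof}

\subsection{Adding the Experts of IFLH}

Let $\ell_s$ be the largest power of two dividing $s$. In round $t$, IFLH keeps the experts whose starting times lie in $S_t=\{s\ge1:s\le t<s+\ell_s\}$. These are the positive numbers obtained from $t$ by successively deleting its lowest nonzero binary digits, including $t$ itself. With $g_0=0$, we therefore have the telescoping identity of a Fenwick tree \cite{fenwick}:
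\begin{equation}\label{eq:fen}
g_t=\sum_{s\in S_t}\Delta_s,\qquad\Delta_s=g_s-g_{s-\ell_s}.
\end{equation}
This suggests adding the experts, as is done for linear losses in \cite{cut,zcp}. Give expert $s$ the horizon $\ell_s$, and write $a_t^s$ for its prediction at $x_t$. With $\nu=\sqrt{C/n}$, predict
\[
\hat y_t=\clip(z_t),\qquad z_t=\nu\sum_{s\in S_t}\ell_s a_t^s .
\]
Then feed every active expert the label $u_t=(y_t-\hat y_t)/2$.

\begin{proposition}\label{prop:add}
With a $\gamma$-subroutine, this meta-algorithm attains $R_n\le20A\sqrt{nC}\,(1+\log_2n)$.
\end{proposition}

\begin{proof}
Expand the squares in \eqref{eq:S} and use $w^\gamma\le1+w$. Over the lifetime of expert $s$, this gives $\sum_tu_t(f(x_t)-a_t^s)\le A(1+\ell_s\|f\|^2)$. Taking $f=\Delta_s/(\nu\ell_s)$ yields
\[
\sum_tu_t\big(\Delta_s(x_t)-\nu\ell_sa_t^s\big)\le A\big(\nu\ell_s+\|\Delta_s\|^2/\nu\big).
\]
The experts with a given lifetime have disjoint intervals $(s-\ell_s,s]$. They therefore satisfy $\sum\ell_s\le n$ and $\sum\|\Delta_s\|^2\le2(C+1)\le4C$. Summing over all experts and using \eqref{eq:fen},
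\[
\sum_tu_t(g_t(x_t)-z_t)\le5A\sqrt{nC}\,(1+\log_2n).
\]
By convexity and the inequality $(y_t-\hat y_t)(z_t-\hat y_t)\le0$, we have $(\hat y_t-y_t)^2-(g_t(x_t)-y_t)^2\le4u_t(g_t(x_t)-z_t)$. Conclude by \eqref{eq:bv} with $\tilde g_t=g_t$.
\end{proof}

\section{Optimal Meta-Algorithms}

\subsection{Arbitrary Inputs}

Our first result shows that the better of the two warm-up procedures is optimal.

\begin{theorem}\label{thm:adv}
Let $\gamma\in(0,1/2)$, $1\le C\le n$ and $Q\ge3$. Let $\cX=[n]$ and $x_t=t$. For every meta-algorithm with budget $Q$, there exist a kernel of rank at most two, a $\gamma$-subroutine for its RKHS with $A=1$, and targets satisfying \eqref{eq:tv}, such that with independent labels in $\{-1,1\}$,
\[
R_n\gtrsim\frac{n^{\alpha_{\rm adv}}\,C^{1-\alpha_{\rm adv}}}{(\log Q)^{2/\gamma}} .
\]
\end{theorem}

\begin{theorem}\label{thm:lin}
There is a universal constant $c$ such that, if $c\log^2Q\le d\le n/C$, the statement of Theorem~\ref{thm:adv} holds with a subroutine satisfying \eqref{eq:P} and with the conclusion
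\[
R_n\ge\frac{d^{2/3}n^{1/3}C^{2/3}}{c\,(\log Q)^{4/3}} .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:adv}. The idea is as follows. The target turns in a plane over $N\approx n/C$ rounds. Half of the feature vectors have length about $\eps$ and carry the signal. The other half are long \emph{decoys}, orthogonal to the current target and randomly signed. A fixed predictor stays nearly orthogonal to the decoys for only about $\eps N$ rounds, during which it gains about $N\eps^3$ over predicting zero. If this gain fits within the regret allowance, the subroutine can ignore the features. The meta-algorithm can neither remove the decoys nor cancel them, because it knows neither their positions nor their signs. The proof shows that no other editing of the data helps either.

\paragraph{Discussion:}
Improving the exponent of $n$ by any fixed amount requires a budget of $\exp(n^{\Omega(1)})$. The proof applies even if the meta-algorithm receives all $n$ labels in advance. The instances are statistically easy: a learner that is told the kernel has error $\tilde O(n^{1/3}C^{2/3})$, by Proposition~\ref{prop:restart} with $d=2$.

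The linear regression bound of \cite[Theorem 2]{rgs} is stated with a factor $d^{1/3}$. Its proof ends by balancing $md$ against $nC^2/m^2$, which gives $d^{2/3}$. Theorem~\ref{thm:lin} shows that the smaller factor cannot be recovered from the $O(d\log n)$ regret bound alone. Our instances also satisfy \eqref{eq:tv} in the $\ell_1$ norm used there.

As with other oracle lower bounds, the subroutine is built to be unhelpful. The theorems do not restrict procedures that read the kernel, or that exploit further properties of a particular subroutine, such as the linearity of Kernel-AWV in its labels.

\subsection{Identically Distributed Inputs}

Now suppose that the pairs $(x_t,y_t)$ are independent and that all $x_t$ have the same unknown law $\mu$. A restart pays to learn a function of norm one, even if the target has barely moved. The following procedure learns only the movement.

A \emph{window} is a set $W_{k,j}=\{j2^k+1,\dots,(j+1)2^k\}\subseteq[n]$ with $k,j\ge0$. If $j\ge2$, its \emph{parent} is $W'=W_{k+1,\lfloor j/2\rfloor-1}$. This is the last window of twice the length that ends before $W_{k,j}$ begins. Each window $W$ receives a function $G_W$. If $W$ has no parent, we put $G_{W'}=0$.

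\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1: Refit the Leading History}

\smallskip
\textbf{Input:} a subroutine $\cA$ and weights $\delta_\ell\in(0,1/2]$ for $\ell=1,2,4,\dots$

\smallskip
Predict $\hat y_1=0$, and $\hat y_t=G_{\{t-1\}}(x_t)$ for $t\ge2$. Whenever a window $W$ of length $\ell$ ends:
\begin{enumerate}
\item Put its rounds in uniformly random order, and draw $I$ uniformly from $[\ell]$.
\item Start a copy of $\cA^{\delta_\ell}$ with horizon $\ell$. Feed it $\big(x_s,\,(y_s-G_{W'}(x_s))/2\big)$ for the first $I-1$ rounds $s$ in that order.
\item Freeze the copy. With $h_W(x)$ its prediction at $x$, set $G_W=\clip(G_{W'}+2h_W)$.
\end{enumerate}}}
\end{center}

Each observation enters $O(\log n)$ copies, and evaluating any $G_W$ uses $O(\log n)$ frozen copies. The budget is therefore $O(n\log^2n)$.

\begin{theorem}\label{thm:iid}
Let $\cA$ be a $\gamma$-subroutine for any normed space $\cF$, and let the inputs be i.i.d. Put $\ell_*=(n/C)^{2/3}$ and $\delta_\ell=\frac12\min\{1,\ell/\ell_*\}^2$. Then Algorithm 1 satisfies
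\[
R_n\lesssim A\cdot
\begin{cases}
n^{1/3}C^{2/3},&\gamma<1/3,\\
n^{1/3}C^{2/3}\log(2n/C),&\gamma=1/3,\\
n^{\gamma}C^{1-\gamma},&\gamma>1/3.
\end{cases}
\]
The choice $\delta_\ell=1/(2n)$ needs no knowledge of $C$, $\gamma$ or $A$. It gives the same bound with $A+\log2n$ in place of $A$.
\end{theorem}

\paragraph{Discussion:}
The proof, in Appendix~\ref{app:iid}, shows that a window inherits the error of its parent with coefficient exactly one. Any larger constant would grow into a power of $n$ along the chain of windows. For $\gamma>1/3$ and bounded $C$, the drift leaves the stationary rate $n^\gamma$ unchanged. By Lemma~\ref{lem:awv}, the theorem improves the exponent in \eqref{eq:rgs} under i.i.d.\ inputs for every $\beta\in(0,1)$.

\paragraph{On Lower Bounds:}
The exponent $\alpha_{\rm iid}$ cannot be improved, even by a learner that knows $\cF$. Moreover, the gap to IFLH is a property of that algorithm and cannot be closed by a better analysis.

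\begin{proposition}\label{prop:iidlow}
Each of the following holds for some kernel satisfying the assumptions of Lemma~\ref{lem:awv} and some i.i.d.\ input law, which may depend on $n$ and $C$.
\begin{enumerate}
\item[(i)] Every learner has $R_n\gtrsim n^{\alpha_{\rm iid}}C^{1-\alpha_{\rm iid}}$ on some instance satisfying \eqref{eq:tv}.
\item[(ii)] Let $C=1$ and let $n$ be large. Suppose that each $\hat y_t$ is a convex combination of at most $n^{2\beta/(2\beta+3)}/16$ copies of Kernel-AWV run on the true labels. Suppose that their starting times and regularization parameters are deterministic, and that the weights are chosen before $x_t$ is seen. Then $R_n\gtrsim n^{\alpha_{\rm rst}}$ on some instance satisfying \eqref{eq:tv}.
\end{enumerate}
\end{proposition}

Part (i) is a standard testing argument. Part (ii) covers IFLH with any learning rate, including the version with a grid of regularization parameters proposed in \cite{rgs}. We leave open the exact logarithmic factors for arbitrary inputs, and the best exponent when the input law changes slowly.

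\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Warm-up: Subroutines}\label{app:sub}

We use two known facts, for labels in $[-1,1]$.
\begin{itemize}
\item If the experts predict in $[-1,1]$, the loss of exponential weights with rate $1/8$ exceeds that of an expert of prior weight $p$ by at most $8\log(1/p)$ \cite[Section 3.3]{cbl}.
\item Kernel-AWV predicts $\hat f(x'_i)$, where $\hat f$ minimizes $\sum_{j<i}(u_j-f(x'_j))^2+\lambda\|f\|^2+f(x'_i)^2$. It satisfies $\Reg(f)\le\lambda\|f\|^2+\log\det(I+K/\lambda)$ \cite[Proposition 1]{jgr}. Clipping its predictions preserves this bound.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:awv}]
We have
\[
\log\det(I+K/\lambda)=\int_\lambda^\infty d_{\rm eff}(s)\,\frac{ds}{s}\le\frac2\beta\Big(\frac\ell\lambda\Big)^\beta .
\]
Aggregate the clipped forecasters with $\lambda=\ell2^{-j}$ for $0\le j\le J=\lceil\beta^{-1}\log_2\ell\rceil$, using prior weights at least $2^{-j-1}$. With $w=\ell\|f\|^2$, the regret is at most $w2^{-j}+(2/\beta)2^{j\beta}+8(j+1)$ for each $j\le J$. Take the least $j\ge0$ with $2^j\ge w^{1/(1+\beta)}$. If $j\le J$, the bound is $\lesssim1+w^\gamma$. Otherwise $w^\gamma\ge\ell$, and the trivial bound $4\ell$ suffices.
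\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $w=\ell\|f\|^2$. For $\cA^\delta$, we have
\[
\Reg(0)\le-8\log(1-\delta)\le16\delta,\qquad \Reg(f)\le A(1+w^\gamma)+8\log(1/\delta).
\]
This settles the cases $w=0$ and $w\ge1$. Otherwise put $p=\sqrt w$ and $f_1=f/p$, so that $\sum_if_1(x_i')^2\le\ell\|f_1\|^2=1$. Expanding the squares gives
\begin{align*}
\Reg(f)&=p\Reg(f_1)+(1-p)\Reg(0)+p(1-p)\sum_if_1(x_i')^2\\
&\le16\delta+p\big(2A+8\log(1/\delta)+1\big).\qedhere
\end{align*}
\end{proof}

\section{Arbitrary Inputs}\label{app:adv}

\subsection{A Random Instance}

Put $N=\lceil n/\lfloor C\rfloor\rceil$, so that $n/C\le N\le3n/C$. Cut $[n]$ into at most $\lfloor C\rfloor$ blocks of length $N$, the last possibly shorter. If $t$ is the $i$th element of block $j$, write $j(t)=j$ and $\tau_t=i/N$. The construction has two parameters, $\eps\in[1/N,1]$ and $b\in(0,1/4]$.

Draw independent uniform signs $s_j$ for the blocks and $e_t$ for the inputs. Independently, declare each input $t$ a \emph{signal} or a \emph{decoy}, with probability $1/2$ each. Define vectors in $\mathbb R^2$ by
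\[
\psi(t)=\begin{cases}\frac12e_ts_{j(t)}\,(\eps,0)&\text{for a signal},\\[2pt] \frac12e_t\,(-\tau_t,1)&\text{for a decoy},\end{cases}
\qquad\theta_t=\tfrac15s_{j(t)}\,(1,\tau_t).
\]
Note that $\|\psi(t)\|\le1$. Let $\cF$ be the RKHS with feature map $b\psi$, and let $g_t=\langle\theta_t,b\psi(\cdot)\rangle$. The norm of a function in $\cF$ is the least Euclidean norm of a vector representing it.

We have $\|\theta_t\|_1\le2/5$. The $\ell_1$ variation of $\theta_t$ is at most $1/5$ within a block and at most $4/5$ between blocks. Hence \eqref{eq:tv} holds. With $a=b\eps/10\le\eps/40$, we have $g_t(t)=ae_t$ for a signal and $g_t(t)=0$ for a decoy. Draw the labels $y_t\in\{-1,1\}$ independently with these means.

By Bayes' rule, the conditional law of the instance given $y=(y_1,\dots,y_n)$ is as follows. The signs $s_j$ are uniform and independent of each other and of the rest. The pairs (type of $t$, $e_t$) are independent across $t$, and each type has probability $1/2$. The mean of $e_t$ is $ay_t$ for a signal and $0$ for a decoy.

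\subsection{A Blind Forecaster}

We define a forecaster $\cL$ that does not depend on the instance. For each input separately, it runs exponential weights with rate $1/8$ on two experts. One expert predicts $0$. The other has prior weight $1/(16Q)$ and predicts the mean of the earlier labels at that input, or $0$ if there are none.

Consider a list of length at most $Q$. Suppose that input $t$ occurs $k_t\ge1$ times, with label sum $U_t$. The regret of a running mean against the best constant is $\sum_i(u_i-\bar u_{i-1})^2/i\le4(1+\log Q)$. Put
\[
\Lambda=8\log(16Q)+4(1+\log Q),\qquad
h_t(c)=\min\Big\{\frac{U_t^2}{k_t},\Lambda\Big\}-k_t\Big(c-\frac{U_t}{k_t}\Big)^2 .
\]
Comparing $\cL$ with each of its two experts shows that its regret at input $t$ against the constant $c$ is at most $1/Q+h_t(c)$. Write $f_v=\langle v,\psi(\cdot)\rangle$ for $v\in\mathbb R^2$. Then
\begin{equation}\label{eq:blind}
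\Reg_\cL(f_v)\le1+\sum_th_t(f_v(t)),
\end{equation}
where the sum is over the inputs that occur in the list.

The next lemma says that $\cL$ does well on every list that can be produced without knowing the instance.

\begin{lemma}\label{lem:key}
Let $R\ge1$. Choose at most $Q^2$ lists of length at most $Q$, as a function of $y$ and of independent randomness. With probability at least $7/8$, each of these lists and each $\|v\|\le R$ satisfy
\[
\Reg_\cL(f_v)\le c_0\log^2(QR)\Big(1+\min\big\{N\eps^3,\ (N^2\eps^8\,m\|v\|^2)^{1/3}\big\}\Big),
\]
where $m$ is the length of the list and $c_0$ is universal.
\end{lemma}

\begin{proof}
Condition on $y$ and on the independent randomness, so that the lists are fixed. In Steps 1--3, fix one list and one vector $v=(v_1,v_2)$. Put $\eta=1/(20\Lambda)$.

\emph{Step 1: one input.} For $z\in\mathbb R$, let $G(r)=\exp(\min\{z^2,1/20\}-(r-z)^2)$. We claim that
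\begin{equation}\label{eq:G}
\frac{G(r)+G(-r)}2\le1-\frac{\min\{1,r^2\}}{16},\qquad
\frac{|G(r)-G(-r)|}2\le\min\{1,|r|\}.
\end{equation}
If $z^2\le1/4$, the first average is at most $e^{-r^2}\cosh(2rz)\le e^{-r^2/2}\le1-\min\{1,r^2\}/3$. If $z^2>1/4$, one of $(r\pm z)^2$ exceeds $1/4$, so the average is at most $e^{1/20}(1+e^{-1/4})/2<15/16$. The second inequality follows from $0\le G\le e^{1/20}$ and $|G'|\le e^{1/20}\sqrt{2/e}<1$.

Now $e^{\eta h_t(c)}=G(c\sqrt{\eta k_t})$ with $z=U_t\sqrt{\eta/k_t}$. Put $p=\eps v_1/2$ and $q_t=(v_2-\tau_tv_1)/2$. Then $f_v(t)$ equals $s_{j(t)}e_tp$ for a signal and $e_tq_t$ for a decoy. Define
\[
\xi_t=\min\{1,\eta k_tp^2\},\qquad\zeta_t=\min\{1,\eta k_tq_t^2\},\qquad
d_t=\frac{ay_t}4\big(e^{\eta h_t(p)}-e^{\eta h_t(-p)}\big).
\]
None of these depends on $s$. Averaging over the type and over $e_t$, and using \eqref{eq:G}, we get
\begin{equation}\label{eq:mgf}
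\E\big[e^{\eta h_t(f_v(t))}\mid s\big]\le\exp\Big(-\frac{\xi_t+\zeta_t}{32}+s_{j(t)}d_t\Big),\qquad|d_t|\le\frac a2\sqrt{\xi_t}.
\end{equation}

\emph{Step 2: one block.} Put
\[
\Xi=\sum_t\xi_t,\qquad H=\sum_t(\xi_t+\zeta_t),\qquad D_j=\sum_{t:\ j(t)=j,\ \zeta_t<1}d_t .
\]
We claim that
\begin{equation}\label{eq:D}
\sum_jD_j^2\le N\eps^3\sqrt{\Xi H}.
\end{equation}
If $\Xi=0$, all $d_t$ vanish. Otherwise $v_1\ne0$, and we put $\tau^*=v_2/v_1$ and $\varrho=\sqrt{H/\Xi}\ge1$. Whenever $\zeta_t<1$, we have
\[
\zeta_t\ge\xi_t\,q_t^2/p^2=\xi_t(\tau_t-\tau^*)^2/\eps^2 .
\]
The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Since $N\eps\ge1$, this gives
\[
\sum_{i=1}^N\frac1{\varrho^2+(i/N-\tau^*)^2/\eps^2}\le\frac1{\varrho^2}+\frac{\pi N\eps}{\varrho}\le\frac{5N\eps}{\varrho}.
\]
By Cauchy--Schwarz,
\[
D_j^2\le\frac{a^2}4\cdot\frac{5N\eps}\varrho\sum_{t:\,j(t)=j}(\varrho^2\xi_t+\zeta_t).
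\]
The sum over $j$ is at most $\frac52a^2N\eps\sqrt{\Xi H}$, which proves \eqref{eq:D}.

\emph{Step 3: a tail bound.} Let $\kappa\ge1$. An input with $\zeta_t=1$ has $|d_t|\le a/2\le(\xi_t+\zeta_t)/64$. Multiply the bounds \eqref{eq:mgf} and apply Markov's inequality given $s$. With probability at least $1-e^{-\kappa}$,
\[
\eta\sum_th_t(f_v(t))\le\kappa-\frac H{64}+\sum_js_jD_j .
\]
By Hoeffding's inequality and \eqref{eq:D}, with probability at least $1-e^{-\kappa}$,
\[
\sum_js_jD_j\le\sqrt{2\kappa N\eps^3}\,(\Xi H)^{1/4}.
\]
We have both $\Xi\le H$ and $\Xi\le\eps^2m\|v\|^2$. Substitute each of these in turn and maximize over $H\ge0$. With probability at least $1-2e^{-\kappa}$, for a universal $c$,
\begin{equation}\label{eq:tail}
\eta\sum_th_t(f_v(t))\le c\,\kappa\Big(1+\min\big\{N\eps^3,\ (N^2\eps^8m\|v\|^2)^{1/3}\big\}\Big).
\end{equation}

\emph{Step 4: all lists and all $v$.} On the disc $\|v\|\le R$, the map $v\mapsto\Reg_\cL(f_v)$ is $2Q(R+1)$-Lipschitz. Round the coordinates of $v$ towards zero on the grid of mesh $1/(3Q(R+1))$. This changes the regret by at most $1$ and does not increase $\|v\|$. The disc contains $(QR)^{O(1)}$ grid points. Take $\kappa$ to be a large multiple of $\log(QR)$, and apply a union bound to \eqref{eq:tail} over lists and grid points. Since $1/\eta=O(\log Q)$, the lemma follows from \eqref{eq:blind}.
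\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}

Put $\gamma'=\min\{\gamma,1/3\}$ and $\eps=N^{-(1-\gamma')/(3-\gamma')}$. Then $\eps^2=N^{\alpha_{\rm adv}-1}$. For every $w\ge0$,
\begin{equation}\label{eq:interp}
\min\{N\eps^3,(N^2\eps^8w)^{1/3}\}\le(N\eps^3)^{1-3\gamma'}(N^2\eps^8w)^{\gamma'}=w^{\gamma'}\le1+w^\gamma .
\end{equation}
Put $R=Q^{1/(2\gamma)}$ and $A_1=4+2c_0\log^2(QR)$. Call a list \emph{quiet} for the horizon $\ell$ if
\[
\Reg_\cL(f_v)\le A_1\big(1+(\ell\|v\|^2)^\gamma\big)\qquad\text{for all }v\in\mathbb R^2 .
\]
On the event of Lemma~\ref{lem:key}, each chosen list is quiet for every horizon at least its length. For $\|v\|\le R$, this follows from \eqref{eq:interp}. For $\|v\|>R$, it follows from the trivial bound $\Reg_\cL(f_v)\le4Q$.

\emph{The subroutine.} Let $\cB$ follow $\cL$ as long as all prefixes received are quiet. After the first prefix that is not quiet, $\cB$ runs a fresh copy of the forecaster of Lemma~\ref{lem:awv} with feature map $\psi$. That lemma applies because $d_{\rm eff}(\lambda)\le\min\{2,\ell/\lambda\}\le2(\ell/\lambda)^\beta$.

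One round increases the regret by at most $4$. Hence, for every instance, horizon and list, $\cB$ satisfies \eqref{eq:S} for the feature map $\psi$, with a constant $\lesssim\log^2Q$. Put $\cA=\cB^{1/16}$. By Lemma~\ref{lem:shrink},
\[
\Reg_\cA(f_v)\le1+A_2(\ell\|v\|^2)^\gamma,\qquad A_2\lesssim\log^2Q,
\]
where $A_2$ depends only on $Q$ and $\gamma$. Choose $b=\min\{1/4,A_2^{-1/(2\gamma)}\}$. Since $\langle\theta,b\psi\rangle=f_{b\theta}$, the forecaster $\cA$ is a $\gamma$-subroutine for $\cF$ with $A=1$.

\emph{The coupling.} Consider the \emph{blind run} of the meta-algorithm, in which its queries are answered by $\cL^{1/16}$. Its queries and predictions depend only on $y$ and its own randomness. Its queries have at most $Q^2$ nonempty prefixes. By Lemma~\ref{lem:key}, all of them are quiet with probability at least $7/8$. On that event, induction over the queries shows that the true run coincides with the blind run.

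In the blind run, the conditional law given $y$ shows that, with probability at least $(1-a)/4$, input $t$ is a signal and $e_t\hat y_t\le0$. The squared error in round $t$ is then at least $a^2$. Averaged over the instance, the true run therefore satisfies
\begin{equation}\label{eq:final}
R_n\ge na^2\Big(\frac{1-a}4-\frac18\Big)\ge\frac{nb^2\eps^2}{900}.
\end{equation}
So some fixed instance satisfies \eqref{eq:final}. Finally, $b^2\gtrsim(\log Q)^{-2/\gamma}$ and $\eps^2\ge(3n/C)^{\alpha_{\rm adv}-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}

Take $R=\sqrt{8Q}$ and $b=1/4$. Put $A_1=2+c_0\log^2(QR)$, and define $\eps$ by $N\eps^3=d/(8A_1)$. If $c$ is large enough, then $d\ge8A_1\ge16$. Together with $d\le N$, this gives $N^{-1/3}\le\eps\le1$.

Now call a list quiet if $\Reg_\cL(f_v)\le\|v\|^2/2+d/4$ for all $v$. On the event of Lemma~\ref{lem:key}, every chosen list is quiet. Indeed, $A_1(1+N\eps^3)\le d/4$, and $\|v\|>R$ implies $\|v\|^2/2>4Q$.

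Let $\cA$ follow $\cL$ until the first prefix that is not quiet. It then runs a fresh clipped AWV forecaster with features $\psi$ and $\lambda=1/2$. In dimension two, the regret of that forecaster is at most $\|v\|^2/2+2\log(1+\ell)$. Hence, on every list,
\[
\Reg_\cA(f_v)\le\|v\|^2+d/4+4+2\log(1+\ell)\le\|v\|^2+d\log(1+\ell).
\]
Since $b\le1$, this implies \eqref{eq:P} for $\cF$. The same coupling, with $\cL$ answering the blind run, gives \eqref{eq:final}. It remains to substitute $\eps^2\ge\big(dC/(24A_1n)\big)^{2/3}$. \qed

\section{Identically Distributed Inputs}\label{app:iid}

\subsection{One Refit}

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, so that $\|f\|_\mu\le\|f\|$. For a window $W$, let $m_W$ be the average of $g_s$ over the rounds $s\in W$ that were \emph{not} fed to its copy. This is a random convex combination of the targets in $W$, and $m_{\{t\}}=g_t$. Put
\[
E_W=\E\|G_W-m_W\|_\mu^2 .
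\]
Let $r_W\le2$ be the diameter in $\cF$ of $\{g_s:s\in W\cup W'\}$. If $W$ has no parent, put $m_{W'}=0$, $E_{W'}=0$ and $r_W=2$.

\begin{lemma}\label{lem:refit}
If $|W|=\ell=2^k$, then $E_W\le E_{W'}+c_W/\ell$, where
\[
c_W=64\delta_\ell+4\big(3A+8\log(1/\delta_\ell)\big)\varphi(\ell r_W^2)+(k+1)r_W^2 .
\]
\end{lemma}

\begin{proof}
Condition on the data and the random choices of all ancestors of $W$. They determine $G_{W'}$ and $m_{W'}$, and they are independent of the data and random choices of $W$.

Let $\sigma(1),\dots,\sigma(\ell)$ be the random order, and imagine feeding all $\ell$ examples to the copy. Let $h_i$ be its prediction function after $i-1$ examples, and put $F_i=G_{W'}+2h_i$. Let $m_i$ be the average of $g_{\sigma(i)},\dots,g_{\sigma(\ell)}$. Finally, let $\bar g=m_1$ and $F^*=G_{W'}+\bar g-m_{W'}$.

Apply Lemma~\ref{lem:shrink} to $f=(\bar g-m_{W'})/2$, which lies in $\cF$ and has norm at most $r_W$. This gives
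\[
\sum_{i=1}^\ell\Big[\big(F_i(x_{\sigma(i)})-y_{\sigma(i)}\big)^2-\big(F^*(x_{\sigma(i)})-y_{\sigma(i)}\big)^2\Big]\le c_W-(k+1)r_W^2 .
\]
Condition on the first $i-1$ indices and their data. The next input has law $\mu$ whichever index is drawn, so the conditional mean of its label given that input is $m_i(x_{\sigma(i)})$. The $i$th summand therefore has expectation
\[
\E\|F_i-m_i\|_\mu^2-\E\|F^*-m_i\|_\mu^2 .
\]
The function $m_i$ is the mean of $\ell-i+1$ targets sampled without replacement, so $\E m_i=\bar g$. Hence
\[
\E\|F^*-m_i\|_\mu^2=\|G_{W'}-m_{W'}\|_\mu^2+\E\|m_i-\bar g\|_\mu^2
\le\|G_{W'}-m_{W'}\|_\mu^2+\frac{r_W^2}{\ell-i+1}.
\]
Since $\sum_{i\le\ell}1/i\le k+1$, we obtain
\[
\frac1\ell\sum_{i=1}^\ell\E\|F_i-m_i\|_\mu^2\le\|G_{W'}-m_{W'}\|_\mu^2+\frac{c_W}\ell .
\]
Finally, $G_W=\clip(F_I)$ and $m_W=m_I$. Clipping does not increase the error, because $|m_I|\le1$. Take expectations over the ancestors to conclude.
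\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

Every window has at most two children. A window of length $\ell$ therefore has at most $\ell$ descendants of length one. Iterating Lemma~\ref{lem:refit} gives $\sum_tE_{\{t\}}\le\sum_Wc_W$. As $x_t$ is independent of $G_{\{t-1\}}$,
\begin{equation}\label{eq:sumc}
R_n\le1+2\sum_{t\ge2}\big(E_{\{t-1\}}+\|g_t-g_{t-1}\|^2\big)\le1+4C+2\sum_Wc_W .
\end{equation}

Fix $\ell=2^k$. There are at most $n/\ell$ windows of this length, and at most two of them have no parent. For the others, $W\cup W'$ lies within the $4\ell$ rounds that end with $W$. Each increment of the target belongs to at most four such spans, so
\[
\sum_{|W|=\ell}r_W\le4C+4\le8C .
\]
Put $M=n/\ell_*=n^{1/3}C^{2/3}\ge C$. We bound the three terms of $c_W$ separately.

The first terms sum to at most $64\sum_\ell(n/\ell)\delta_\ell\lesssim M$. For the third terms, $r_W\le2$ and H\"older's inequality give
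\[
\sum_{|W|=\ell}r_W^2\lesssim\sum_{|W|=\ell}r_W^{2/3}\lesssim2^{-k/3}M .
\]
Their total is thus $\lesssim M\sum_k(k+1)2^{-k/3}\lesssim M$.

For the second terms, put $\Phi_\ell=\sum_{|W|=\ell}\varphi(\ell r_W^2)$. For $\vartheta\in\{\gamma,1/2\}$, H\"older's inequality gives $\Phi_\ell\le\ell^\vartheta(n/\ell)^{1-2\vartheta}(8C)^{2\vartheta}$. Together with $r_W\le2$, this yields three bounds:
\[
\Phi_\ell\le8M(\ell/\ell_*)^{1/2},\qquad\Phi_\ell\le8M(\ell/\ell_*)^{3\gamma-1},\qquad\Phi_\ell\le2n\ell^{\gamma-1}.
\]
\begin{itemize}
\item For $\ell\le\ell_*$, use the first bound. Here $\log(1/\delta_\ell)=\log2+2\log(\ell_*/\ell)$, so the contribution is $\lesssim AM$.
\item For $\ell_*<\ell\le n/C$, use the second. The contribution is $\lesssim AM$ if $\gamma<1/3$, and $\lesssim AM\log(2n/C)$ if $\gamma=1/3$. If $\gamma>1/3$, the largest $\ell$ dominates, and the contribution is $\lesssim An^\gamma C^{1-\gamma}$.
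\item For $\ell>n/C$, use the third. The contribution is $\lesssim An^\gamma C^{1-\gamma}$.
\end{itemize}
Substituting into \eqref{eq:sumc} proves the first claim. If $\delta_\ell=1/(2n)$, the first terms sum to $O(1)$. The same bounds on $\Phi_\ell$ then apply with the common factor $A+\log2n$. \qed

\subsection{Proof of Proposition~\ref{prop:iidlow}}

We use the following fact. Let $\omega$ be a uniform sign, observed through independent labels in $\{-1,1\}$ with mean $a\omega$. Suppose that the number of labels is independent of $\omega$ and of the label values, and has mean $k$. Each label carries mutual information at most $a^2$. Pinsker's inequality then gives
\begin{equation}\label{eq:pinsker}
\E\big[\E[\omega\mid\text{labels}]^2\big]\le2ka^2 .
\end{equation}

\emph{Part (i).} Let $\mu$ be uniform on $[d]$, and take the diagonal kernel $\mathcal K(j,j)=d^{1-1/\beta}$. Then
\[
d_{\rm eff}(\lambda)\le\min\{d,\ \ell d^{1-1/\beta}/\lambda\}\le(\ell/\lambda)^\beta .
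\]
Let $g_t(j)=a\omega_j$, with labels in $\{-1,1\}$. Redraw the uniform signs $\omega_j$ independently every $\lceil d/(4a^2)\rceil$ rounds. By \eqref{eq:pinsker} with $k\le1/(4a^2)$, every learner has average error at least $na^2/2$.

The targets have norm $r=ad^{1/(2\beta)}$ and total variation at most $8rna^2/d$. Both of the following choices therefore satisfy \eqref{eq:tv}:
\[
d=1,\quad a=\tfrac12(C/n)^{1/3};\qquad\qquad d=\lceil(n/C)^\gamma\rceil,\quad a=\tfrac12d^{-1/(2\beta)}.
\]
They give $R_n\gtrsim n^{1/3}C^{2/3}$ and $R_n\gtrsim n^\gamma C^{1-\gamma}$, respectively.

\medskip
\emph{Part (ii).} Put $a=n^{-1/(2\beta+3)}$, $d=\lfloor a^{-2\beta}\rfloor$ and $L=\lfloor d/a^2\rfloor$, so that $L\sim an$. On $\{0,\dots,d\}$, take the diagonal kernel with $\mathcal K(0,0)=1$ and $\mathcal K(j,j)=da^2\le1$ for $j\ge1$. Then
\[
d_{\rm eff}(\lambda)\le\min\{1,\ell/\lambda\}+d\min\{1,\ell a^2/\lambda\}\le2(\ell/\lambda)^\beta .
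\]
Let $\mu(0)=1/2$ and $\mu(j)=1/(2d)$. Let $g_t(0)=t/(2n)$, observed without noise. For $j\ge1$, let $g_t(j)=a\omega_j/2$ with independent uniform signs $\omega_j$, observed through labels in $\{-1,1\}$. These targets satisfy \eqref{eq:tv} with $C=1$. For a diagonal kernel, Kernel-AWV predicts the mean of its earlier labels at the current input, multiplied by a factor in $[0,1]$.

Fix $t>L$. Call a copy \emph{old} if it started at or before round $t-L$, and \emph{young} otherwise. Let $w$ be the total weight of the old copies. Let $\mathcal E$ be the event that, in the last $L$ rounds, every $j\ge1$ occurs at least $L/(4d)$ times and the occurrences of $0$ have mean age at least $L/4$. Since $L/d\sim a^{-2}$ is a power of $n$, Chernoff bounds give $\mathbb P(\mathcal E)\to1$, uniformly in $t$.

At input $0$, every copy predicts at most $g_t(0)$. On $\mathcal E$, every old copy predicts at most $g_t(0)-L/(8n)$. So the mixture errs there by at least $wL/(8n)$.

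On the other inputs, use the norm $|v|^2=d^{-1}\sum_{j=1}^dv(j)^2$. Let $M_j$ be the largest absolute mean of the labels at $j$ over the windows $[s,t-1]$ with $s\le t-L$. Condition on $\omega$ and on inputs in $\mathcal E$. Doob's inequality for the reverse martingale of sample means gives, for large $n$,
\[
\E M_j^2\le4\big(a^2/4+4d/L\big)\le18a^2 .
\]
Hence $\mathbb P(\mathcal E,\ |M|>12a)\le1/8$. Every old copy has norm at most $|M|$.

The prediction vectors of the young copies span a subspace $V\subseteq\mathbb R^d$ of dimension at most $d/8$. This subspace is determined by the last $L$ observations. Given these observations, the $\omega_j$ are independent. Their vector of means $\bar\omega$ satisfies $\E|\bar\omega|^2\le La^2/(4d)\le1/4$, by \eqref{eq:pinsker}. The projection of $\omega$ onto $V$ therefore satisfies
\[
\E|\Pi_V\omega|^2\le\E|\bar\omega|^2+\tfrac18\le\tfrac38 .
\]
With probability at least $1/2$, we thus have $|\Pi_V\omega|^2\le3/4$. The target $a\omega/2$ is then at distance at least $a/4$ from $V$.

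For large $n$, this event, $\mathcal E$ and $\{|M|\le12a\}$ hold together with probability at least $1/4$. On their intersection there are two cases. If $w\ge1/96$, the error at input $0$ is $\gtrsim a$. If $w<1/96$, the error on the other inputs is at least $a/4-12aw\ge a/8$ in the norm $|\cdot|$. Since the weights are chosen before $x_t$ is drawn, round $t$ contributes $\gtrsim a^2$ to the error averaged over $\omega$. Summing over $t>L$, some $\omega$ gives $R_n\gtrsim na^2=n^{\alpha_{\rm rst}}$. \qed

\end{document}
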